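# On the Mean Square Error of Empirical Bayes and SURE under an Ill-conditioned Regression Matrix: Two Excited Directions Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how an ill-conditioned regression matrix $\Phi$ affects the finite-sample error of kernel-based impulse response estimators tuned by empirical Bayes (EB) and by Stein's unbiased risk estimator (SURE). We treat the SS, DC and TC kernels, with the scale tuned over $[0,\infty)$ and the shape over a compact set. Let the system be drawn from the kernel prior, and let $m$ be the number of directions excited above the noise level. If $m\ge2$, the mean square error of EB is at most $1+C/m$ times that of the Bayes estimator which knows the hyper-parameters, at every frequency. The constant $C$ is independent of the input, the sample size, the FIR model order, the noise level and $\operatorname{cond}(\Phi^T\Phi)$. The threshold two and the order $1/m$ are both sharp. A constant-factor bound survives for a wrong kernel and for non-Gaussian systems. In contrast, the error of SURE grows at least linearly in $\operatorname{cond}(\Phi^T\Phi)$, for every system and every $m$.

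## I. INTRODUCTION

Kernel-based regularization is now a standard approach to linear system identification [2]–[4]. Its hyper-parameters are commonly tuned by empirical Bayes (EB) or by Stein's unbiased risk estimator (SURE). Large-sample theory favors SURE, which is asymptotically optimal while EB is not [6]. Simulations with an ill-conditioned regression matrix $\Phi$ favor EB [5], [6].

Ju, Chen, Mu and Ljung [1] approached this conflict by tracking $\operatorname{cond}(\Phi^T\Phi)$ through the asymptotics of the cost functions and hyper-parameter estimates. Their upper bounds contain one more power of it for SURE than for EB. For ridge regression, they showed that the ratio of the two asymptotic variances tends to $n^2$, where $n$ is the model order. However, their bounds diverge with the condition number for both methods, and they do not concern the error of the identified model. Two questions remain:

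1. When does the error of the EB-tuned model stay close to the best possible error, however ill-conditioned $\Phi$ is?
2. Can SURE have the same property?

We show that the first question is decided by the number $m$ of directions excited above the noise level. The relative excess error of EB is at most $C/m$ when $m\ge2$, and it can be unbounded when $m=1$. Thus one sufficiently strong sinusoid protects EB, while a constant input need not. The answer to the second question is negative for every $m$.

The later theory of EB in system identification, including the excess mean square error [7]–[9], fixes $n$ and assumes that $\Phi^T\Phi/N$ has a positive definite limit. The finite-sample bound of Yin and Smith [10] multiplies a worst-case posterior deviation by a factor that grows with the size of the output.

In statistics, the cost of estimating a prior variance was computed for balanced designs in [11]. It was expanded under boundedness conditions in [12], and shown to be asymptotically negligible under contiguity in [13]. For inverse problems, [14] gives EB rates in mildly ill-posed diagonal models, and [15] gives oracle inequalities for spectral methods with a specially designed penalty. The outliers of SURE are documented in [16], and [17] questions its optimality under severe ill-posedness. To our knowledge, no earlier oracle inequality for the impulse response error of EB is uniform in the conditioning.

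Sections II and III describe the model and the estimators. Sections IV and V treat EB and SURE, Section VI establishes sharpness, and Section VII concludes. Appendix A proves the theorems, using the lemmas of Appendix B.

## II. REGULARIZED LEAST SQUARES ESTIMATION FOR THE FIR MODEL

Consider
$$Y=\Phi\theta_0+V,\qquad V\sim\mathcal N(0,\sigma^2I_N),$$
where $\Phi\in\mathbb R^{N\times n}$ is deterministic and nonzero, and $\sigma^2>0$ is known. The entries of an impulse response $\theta$ are indexed by the lags $j=0,\dots,n-1$. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\lambda_1(\cdot)\ge\lambda_2(\cdot)\ge\cdots$ for eigenvalues.

**Assumption 1.** *There are $u\in\mathbb R^N$, $T\in\mathbb R^{N\times N}$ and $\tau\ge1$ such that $\|T\|\le\tau$ and*
$$\Phi=[u,\ Tu,\ \dots,\ T^{n-1}u].$$

**Remark 1.** *For an FIR model that starts at rest, Assumption 1 holds with $\tau=1$ for every input, with $T$ the delay. It also holds with $\tau=1$ for every periodic input observed over whole periods, with $T$ the cyclic delay. Neither $N\ge n$ nor full rank is required.*

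For a kernel matrix $P=P(\eta)$, the regularized least squares estimator and the posterior covariance are
$$\hat\theta^{\rm R}(\eta)=P\Phi^TQ^{-1}Y,\qquad \Sigma(\eta)=P-P\Phi^TQ^{-1}\Phi P,$$
where $Q=\Phi P\Phi^T+\sigma^2I_N$. With $G_\theta(\omega)=\sum_j\theta_je^{-\mathrm ij\omega}$, define
$$\mathrm{MSE}_g(\hat\theta)=\mathbb E\|\hat\theta-\theta_0\|^2,\qquad \mathrm{MSE}_\omega(\hat\theta)=\mathbb E|G_{\hat\theta}(\omega)-G_{\theta_0}(\omega)|^2 .$$
A bar, as in $\overline{\mathrm{MSE}}_g$, means that $\theta_0$ is random, independent of $V$, and included in the expectation. By Parseval's identity, $\mathrm{MSE}_g$ is the average of $\mathrm{MSE}_\omega$ over $\omega$.

## III. KERNELS AND HYPER-PARAMETER ESTIMATORS

### A. Kernels

The SS kernel [3] and the DC and TC kernels [4] are exponentially modulated stationary kernels, see, e.g., [18]. After constants are absorbed into the scale $c$, they read
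$$P(\eta)=c\,D_rRD_r,\qquad D_r=\operatorname{diag}(1,r,\dots,r^{n-1}),$$
where, in terms of the usual decay parameter $\alpha$,
$$\begin{aligned}
\text{SS}:&\quad r=\alpha^{3/2},&& R_{ij}=(3r^{|i-j|/3}-r^{|i-j|})/2,\\
\text{DC}:&\quad r=\alpha^{1/2},&& R_{ij}=\rho^{|i-j|},\\
\text{TC}:&\quad r=\alpha^{1/2},&& R_{ij}=r^{|i-j|}.
\end{aligned}$$
We write $\eta=(c,\gamma)$ and call $\gamma=(r,\rho)$ the shape. A coordinate that is absent or held fixed is omitted.

**Assumption 2.** *The feasible set is $\Omega=[0,\infty)\times[r_-,r_+]\times[\rho_-,\rho_+]$, where $0<r_-\le r_+<1/\tau$ and $-1<\rho_-\le\rho_+<1$.*

Throughout, $C$ denotes a positive constant that **depends only on $\tau$, $r_\pm$, $\rho_\pm$ and the kernel type**. Its value may change from line to line.

### B. Hyper-parameter Estimators

Let $\hat\eta_{\rm EB}$ and $\hat\eta_{\rm Sy}$ be any measurable global minimizers over $\Omega$ of
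$$\mathcal F_{\rm EB}=Y^TQ^{-1}Y+\log\det Q,$$
$$\mathcal F_{\rm Sy}=\|Y-\Phi\hat\theta^{\rm R}(\eta)\|^2+2\sigma^2\operatorname{Tr}(\Phi P\Phi^TQ^{-1}),$$
respectively. Put $\hat\theta^{\rm EB}=\hat\theta^{\rm R}(\hat\eta_{\rm EB})$ and $\hat\theta^{\rm Sy}=\hat\theta^{\rm R}(\hat\eta_{\rm Sy})$. The *number of excited directions* is
$$m(\eta)=\#\{i:\ \lambda_i(\Phi P(\eta)\Phi^T)\ge\sigma^2\}.$$

## IV. EFFECTS OF $\operatorname{cond}(\Phi^T\Phi)$ ON THE MEAN SQUARE ERROR OF EB

If $\theta_0\sim\mathcal N(0,P(\eta_0))$, no estimator is better than the posterior mean $\hat\theta^{\rm R}(\eta_0)$, which requires knowledge of $\eta_0$. Our main result compares EB with this oracle.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Suppose that $\theta_0\sim\mathcal N(0,P(\eta_0))$ with $\eta_0\in\Omega$ and $m=m(\eta_0)\ge2$. Then, for every $\omega$,*
$$\overline{\mathrm{MSE}}_\omega(\hat\theta^{\rm EB})\le\Big(1+\frac Cm\Big)\overline{\mathrm{MSE}}_\omega(\hat\theta^{\rm R}(\eta_0)).$$
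*In particular,*
$$\overline{\mathrm{MSE}}_g(\hat\theta^{\rm EB})\le\Big(1+\frac Cm\Big)\operatorname{Tr}\Sigma(\eta_0).$$

The inequality includes the frequencies that the input does not excite. By integration, it also holds for the prediction error under any stationary validation input.

**Remark 2.** *Let $\Phi_k$ consist of the first $k$ columns of $\Phi$. By (1) below, $m\ge k$ as soon as $c_0r_0^{2k}\lambda_k(\Phi_k^T\Phi_k)\ge C\sigma^2$. Hence Theorem 1 only needs excitation of order two. If the input is persistently exciting of every order, even on an arbitrarily narrow band, the ratio to the oracle tends to one as $n,N\to\infty$ at any relative rate.*

Neither the Gaussian prior nor the correct kernel is needed for a constant-factor bound.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $A\ge1$. Let $\eta_0\in\Omega$ satisfy $m(\eta_0)\ge2$ and $r_0\le r_+e^{-1/A}$. Suppose that $\theta_0=\sqrt{c_0}D_{r_0}S\xi$, where*

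- *$S$ is lower triangular with $\|S\|,\|S^{-1}\|\le A$;*
- *the $\xi_j$ are independent, with mean zero, variance one and densities at most $Ae^{-x^2/A}$.*

*Then there is $C_A$, depending only on $A$ and the quantities that determine $C$, such that for every $\omega$,*
$$\overline{\mathrm{MSE}}_\omega(\hat\theta^{\rm EB})\le C_A\min_{K\in\mathbb R^{n\times N}}\overline{\mathrm{MSE}}_\omega(KY).$$

This covers, for example, uniformly distributed coefficients, or a system drawn from the DC prior and fitted with the SS kernel. For a single system we obtain a cruder bound, which is still free of the condition number and the model order.

**Corollary 1.** *Under Assumptions 1 and 2, for every fixed $\theta_0$ and every $\eta_0\in\Omega$ with $m(\eta_0)\ge2$,*
$$\mathrm{MSE}_g(\hat\theta^{\rm EB})\le Cc_0\exp\Big(\frac{Cc_0\|u\|^2}{\sigma^2}+\frac12\theta_0^TP(\eta_0)^{-1}\theta_0\Big).$$

## V. EFFECTS OF $\operatorname{cond}(\Phi^T\Phi)$ ON THE MEAN SQUARE ERROR OF SURE

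Let $\kappa_n=\mathbb E(|\zeta|-\sqrt{2n})_+^2>0$, where $\zeta\sim\mathcal N(0,1)$. In particular, $\kappa_1>0.056$.

**Theorem 3.** *Let Assumption 2 hold and $\operatorname{rank}\Phi=n$. For every $\theta_0$,*
$$\mathrm{MSE}_g(\hat\theta^{\rm Sy})\ge\kappa_n\frac{\sigma^2}{\lambda_1(\Phi^T\Phi)}\operatorname{cond}(\Phi^T\Phi).$$
*Along any sequence of problems with $n\ge2$ fixed, $\lambda_1(\Phi^T\Phi)/\lambda_{n-1}(\Phi^T\Phi)$ bounded and $\|\Phi\theta_0\|/\sigma\to\infty$, the factor $\kappa_n$ can be replaced by $\kappa_1-o(1)$.*

The constant $\kappa_n$ is exponentially small in $n$. The second statement removes this loss when one eigenvalue degenerates, which is the regime considered in [1, Corollary 1]. There SURE retains more than 5% of the error of least squares.

**Remark 3.** *Take an $n$-periodic multisine whose regression matrix has rank $k$, with $2\le k<n$, and add a periodic pulse train of vanishing amplitude. For every fixed system, Corollary 1 with a large $c_0$ shows that the error of EB stays bounded. The ratio of the errors of SURE and EB therefore grows at least linearly in $\operatorname{cond}(\Phi^T\Phi)$.*

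## VI. SHARPNESS OF THE BOUND FOR EB

In this section $\sigma=1$, $N=n\ge2$, and $\mathbf 1$ is the vector of ones. All three designs below satisfy Assumption 1 with $\tau=1$. The first two are circulant, so they come from periodic inputs.

**Theorem 4.** *Let $\theta_0\sim\mathcal N(0,P(\eta_0))$ with $c_0>0$. In parts 1 and 2, $n$ and $\eta_0$ are fixed and $\varepsilon\to0$.*

1. *One excited direction is not enough. If $\Phi=(\mathbf 1\mathbf 1^T+\varepsilon I)^{1/2}$, then $\overline{\mathrm{MSE}}_g(\hat\theta^{\rm EB})\ge\varepsilon^{-1/2+o(1)}$. Here $\operatorname{Tr}\Sigma(\eta_0)$ is bounded, and eventually $m=1$ if $c_0$ is large.*
2. *The decay parameter must stay away from one. If the TC kernel is tuned with $r_+=1$ and $\Phi=(I-\mathbf 1\mathbf 1^T/n+\varepsilon I)^{1/2}$, then $\liminf\varepsilon\,\overline{\mathrm{MSE}}_g(\hat\theta^{\rm EB})>0$. Here $m\ge n-1$ if $c_0$ is large.*
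3. *No estimator improves the order $1/m$. Let $n=2k$, $\Phi=\operatorname{diag}(2^{-j})$, $c_0=(2/r_0)^{2k}$ and $\eta_1=((1+k^{-1/2})c_0,\gamma_0)$. Then $m(\eta_i)=k+O(1)$ for $i=0,1$. Every estimator satisfies $\overline{\mathrm{MSE}}_g\ge(1+1/(Ck))\operatorname{Tr}\Sigma(\eta_i)$ under at least one of the two priors $\mathcal N(0,P(\eta_i))$.*

**Remark 4.** *The threshold has an informal explanation. Inflating $c$ by a factor $t$ can inflate the error by $t$. It adds about $m\log t$ to $\mathcal F_{\rm EB}$, so it has probability about $t^{-m/2}$. The case $m=2$ is critical and needs a separate argument, given in Step 5 of the proof of Theorem 1. The penalty in $\mathcal F_{\rm Sy}$ never exceeds $2n\sigma^2$ and gives no such protection.*

## VII. CONCLUSIONS

With two excited directions, ill-conditioning harms EB no more than it harms the oracle, up to a factor $1+C/m$. SURE has no such guarantee at any level of excitation. This gives a finite-sample explanation of the robustness observed in [5], [6] and investigated in [1].

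We have assumed Gaussian noise with known variance, and we have not optimized the constants. The oracle inequalities average over systems. For an individual system, we have proved only the boundedness in Corollary 1.

## APPENDIX A

This appendix proves Theorems 1–4 and Corollary 1. The following notation is shared with Appendix B, whose lemmas do not depend on these proofs.

By rescaling $Y$ and $\Phi$, take $\sigma=1$. Let $p_\eta$ be the density of $\mathcal N(0,Q(\eta))$, so that $\hat\eta=\hat\eta_{\rm EB}$ maximizes $p_\eta(Y)$. A subscript $0$ denotes evaluation at $\eta_0$. For $c>0$ put
$$L=\sqrt cD_rR^{1/2},\quad B=L^T\Phi^T\Phi L,\quad \Pi=B(I+B)^{-1},\quad M=\Phi P\Phi^T.$$
Then $P=LL^T$, $Q=I+M$, $\Sigma=L(I+B)^{-1}L^T$ and $m(\eta)\le2\operatorname{Tr}\Pi$. With $J=\operatorname{diag}(0,1,\dots,n-1)$,
$$C^{-1}I\preceq R\preceq CI,\qquad \|\partial_\gamma R\|\le C,\qquad \|JR-RJ\|\le C.\tag{1}$$
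The upper bounds follow from the exponential decay of the entries. The lower bound holds because $R$ is Toeplitz with a spectral density that is positive and continuous in the frequency and in $\gamma$. For DC and TC this density is a Poisson kernel. For SS it is the periodization of $24b^3/((b^2+\omega^2)(9b^2+\omega^2))$, with $b=-\frac13\log r$.

Fix a nonzero vector $g$ with entries $g_j=\cos(j\omega+\varphi)$, and set
$$\ell(\eta)=g^T\hat\theta^{\rm R}(\eta),\qquad \nu(\eta)=g^T\Sigma(\eta)g,\qquad \Delta(\eta)=\ell(\eta)-\ell(\eta_0).$$
With $m=m(\eta_0)$, we use the coordinates
$$v=(a,v_2,v_3)=\big(\log(c/c_0),\ m\log(r/r_0),\ \rho-\rho_0\big).$$
Write $s=|v_2|+|v_3|\le Cm$ and $a_\pm=\max(\pm a,0)$. Let $|v|$ be the maximum norm and $\nabla$ the gradient in $v$. The Bhattacharyya distance from $p_0$ is
$$\mathrm{Bh}(\eta)=-\log\int\sqrt{p_\eta p_0}=\frac12\sum_i\log\cosh\Big(\frac12\log\mu_i\Big),\tag{2}$$
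where the $\mu_i$ are the eigenvalues of $Q_0^{-1}Q(\eta)$. We freely use the equivalence of moments for polynomials of degree at most two in Gaussian variables.

### A. Proof of Theorem 1

Since $\ell(\eta_0)=\mathbb E(g^T\theta_0\mid Y)$, we have
$$\mathbb E(\ell(\hat\eta)-g^T\theta_0)^2=\nu_0+\mathbb E\Delta(\hat\eta)^2.$$
The real and imaginary parts of $G_\theta(\omega)$ have the form $g^T\theta$. It therefore suffices to prove
$$\mathbb E\Delta(\hat\eta)^2\le C\nu_0/m.\tag{3}$$
For $\mathcal A\subset\Omega$ write $\mathcal R(\mathcal A)=\mathbb E[\Delta(\hat\eta)^2\,1\{\hat\eta\in\mathcal A\}]$. By Lemma 2, $m(\eta)\le C(m+a_+)$. For derivatives in $v$, Lemma 3 holds with $w=1+m(\eta)/m$.

**Step 1: an integral bound.** At $c=c_0$ we have $w\le C$. By Lemma 3, along the segment from $\gamma_0$ to $\gamma$ both $Q$ and $\nu$ vary by a factor at most $e^{Cs}$. Changing $c_0$ to $c$ multiplies them by at most $e^{a_+}$. For a large constant $C_1$, it follows that
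$$\nu(\eta)\le\varrho(\eta):=\nu_0e^{a_++C_1s}.$$

Let $\tilde{\mathbb E}$ refer to any centered Gaussian law of $Y$ with covariance at most $2Q(\eta)$. We claim that $\tilde{\mathbb E}\Delta(\eta)^2\le C\varrho$.

For $\gamma'$ on the segment, this covariance is at most $2e^{a_++Cs}Q(c_0,\gamma')$. Integrating the bound on $\partial\ell$ in Lemma 3 gives
$$\tilde{\mathbb E}(\ell(c_0,\gamma)-\ell(\eta_0))^2\le Cs^2e^{a_++Cs}\nu_0\le C\varrho.$$
Next take $t=e^a$, and evaluate $L$ and $B$ at $(c_0,\gamma)$. Then
$$\ell(\eta)-\ell(c_0,\gamma)=(t-1)g^TL(I+B)^{-1}(I+tB)^{-1}L^T\Phi^TY.$$
The covariance of $L^T\Phi^TY$ is at most $2B(I+tB)$, and
$$\frac{(t-1)^2\lambda}{(1+\lambda)(1+t\lambda)}\le\max(1,t)\qquad(\lambda\ge0).$$
So this difference has second moment at most $2e^{a_+}\nu(c_0,\gamma)\le2\varrho$, which proves the claim.

Define
$$X=(\varrho+\Delta^2)\big(1+\|\nabla\ell\|/\sqrt\varrho+\|\nabla\log p_\eta\|\big)^4.$$
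The claim, Lemma 3 and Hölder's inequality give
$$(\tilde{\mathbb E}X^2)^{1/2}\le C\varrho\,(m+m(\eta))^8.\tag{4}$$

Let $W(\eta)>0$ be a random weight with $W(\hat\eta)\ge1$ and $\|\nabla\log W\|\le2\|\nabla\log p_\eta\|$. Note that $\|\nabla\log(\varrho+\Delta^2)\|\le C+\|\nabla\ell\|/\sqrt\varrho$. For $\mathcal A\subset\{c>0\}$, Lemma 5 applied to $(\varrho+\Delta^2)W$ yields
$$\mathcal R(\mathcal A)\le C\int_{\mathcal A'}\mathbb E[WX]\,dv,\tag{5}$$
where $\mathcal A'$ is the set of feasible points within distance $1/2$ of $\mathcal A$.

Choose $W=(p_\eta/p_0)^{1/2}$. After normalization, $\sqrt{p_\eta p_0}$ is Gaussian with covariance $2(Q^{-1}+Q_0^{-1})^{-1}\preceq2Q$. Hence
$$\mathcal R(\mathcal A)\le C\nu_0\int_{\mathcal A'}e^{-\mathrm{Bh}(\eta)+a_++C_1s}(m+a_+)^8\,dv.\tag{6}$$

**Step 2: small scales.** Since $\|T^ju\|\le\tau^j\|u\|$ and $\tau r_+<1$, (1) gives
$$c\|u\|^2/C\le\|M\|\le\operatorname{Tr}M\le Cc\|u\|^2.\tag{7}$$
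Choose $\eta_\flat=(c_\flat,r_+,\rho_0)$ with $\operatorname{Tr}M_\flat=1/2$. By (1), there is $c_*=c_\flat/C$ such that $P(\eta)\preceq P_\flat$ whenever $c\le c_*$. In particular, $c_0>c_*$. For $c\le c_*$,
$$p_\eta\le e^{1/4}p_\flat,\qquad \ell(\eta)^2\le(g^TP_\flat g)\,Y^TM_\flat Y.$$
By Lemma 2, $m(c_\flat,\gamma)\le C$ for all $\gamma$. Lemma 3 then gives
$$g^TP_\flat g\le2\nu(\eta_\flat)\le C\nu(c_\flat,\gamma_0)\le C\nu_0.$$

On the event $\hat c\le c_*$ we have $1\le C(p_\flat/p_0)^{1/2}$. The Gaussian law proportional to $\sqrt{p_\flat p_0}$ has covariance at most $3I$. Under it, $Y^TM_\flat Y$ has mean at most $3/2$, and $\ell(\eta_0)=g^T\Sigma_0\Phi^TY$ has variance at most $3\nu_0$. Thus $\mathcal R(c\le c_*)\le C\nu_0e^{-\mathrm{Bh}(\eta_\flat)}$.

Lemma 2 also gives $m\le C(1+\log_+(c_0/c_\flat))$. For large $m$, Lemma 4 therefore implies $\mathrm{Bh}(\eta_\flat)\ge m^2/C-1$. Consequently, for all $m\ge2$,
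$$\mathcal R(c\le c_*)\le Ce^{-m^2/C}\nu_0.\tag{8}$$

If $c\ge c_*/2$, then (7) gives $\min_i\mu_i\le\|Q\|/\|Q_0\|\le Ce^a$. By (2),
$$\mathrm{Bh}(\eta)\ge a_-/4-C.\tag{9}$$

**Step 3: large $m$, distant hyper-parameters.** Let $m\ge m_0$, where $m_0$ is a large constant, and let $1\le t\le m$. If $|v|\ge t/2$ and $c\ge c_*/2$, averaging Lemma 4 with (9) gives
$$\mathrm{Bh}(\eta)\ge m(t+s+a_+)/C+a_-/8-C.$$
For $m_0$ large enough, this dominates the growing factors in (6). Together with (8), we obtain
$$\mathcal R(|v|>t)\le Ce^{-mt/C}\nu_0\qquad(1\le t\le m),\tag{10}$$
where $c=0$ counts as $|v|=\infty$.

**Step 4: large $m$, nearby hyper-parameters.** Let $\mathcal C_t$ be the feasible part of $\{|v|\le t\}$, with $t\le1$. On $\mathcal C_1$ we have $w\le C$, $Q_0\preceq CQ$ and $\nu\le C\nu_0$. Moreover, the matrix $\Xi$ of Lemma 3 satisfies $\|\Xi\|_F^2\le\|\Xi\|\,\|\Xi\|_*\le Cm$.

Let $F=\log(p_\eta/p_0)-\mathbb E\log(p_\eta/p_0)$. Its partial derivatives are centered Gaussian quadratic forms with $L^8$ norm at most $C\sqrt m$. Since $F$ and $\Delta$ vanish at $v=0$, Lemma 5 gives
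$$\mathbb E\sup_{\mathcal C_t}|F|^8\le C(t\sqrt m)^8,\qquad \mathbb E\sup_{\mathcal C_t}|\Delta|^8\le C(t\sqrt{\nu_0})^8.$$

Suppose that $\hat\eta\in\mathcal C_t\setminus\mathcal C_{t/2}$, where $t\sqrt m$ exceeds a large constant. Jensen's inequality and Lemma 4 give $F(\hat\eta)\ge2\,\mathrm{Bh}(\hat\eta)\ge mt^2/C$. This event thus has probability at most $C(t\sqrt m)^{-8}$. By Cauchy–Schwarz,
$$\mathcal R(\mathcal C_t\setminus\mathcal C_{t/2})\le\frac{C\nu_0}{m}(t\sqrt m)^{-2}.$$
Sum over dyadic $t$. The remaining innermost box has radius at most $C/\sqrt m$ and contributes at most $C\nu_0/m$. With (10) for $t=1$, this proves (3) for $m\ge m_0$.

**Step 5: $2\le m<m_0$.** Now $s\le C$, and (6), (8) and (9) give $\mathcal R(a\le2)\le C\nu_0$. It remains to bound the integral in (5) over $a>1$, for which we use a different weight.

Let $\lambda_i$ and $\psi_i$ be the eigenvalues and orthonormal eigenvectors of $M_0$, with $\lambda_3=0$ if $N=2$. Then $\lambda_2\ge1$. Put
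$$x=a+\log\min(1,\lambda_3)\in[-\infty,a].$$
Lemma 2 with $c'=c_0/(2\min(1,\lambda_3))$ and $\gamma'=\gamma_0$ gives
$$m(\eta)\le C(1+x_+).\tag{11}$$
If $\lambda_3=0$, this holds because $\operatorname{rank}\Phi=2$.

For $i\in\{2,3\}$ with $\lambda_i>0$, we also have
$$y^TM(\eta)y\ge e^a\,y^TM_0y/C\qquad\text{for }y\in\operatorname{span}(\psi_1,\dots,\psi_i).\tag{12}$$
To see this, let $\eta'=(c_0/(2\lambda_i),\gamma_0)$, so that $m(\eta')\le2$. The vector $b=R_0^{1/2}D_{r_0}\Phi^Ty$ lies in the spectral subspace of $B(\eta')$ for $[1/2,\infty)$. Hence $b=\Pi(\eta')^{1/2}b'$ with $\|b'\|^2\le3\|b\|^2$. By Lemma 2, the $j$th entry of $D_{r_0}\Phi^Ty=R_0^{-1/2}b$ has modulus at most $C\beta^j\|b\|$, with $\beta<1$. The first $C$ entries therefore carry half of its squared norm. Replacing $r_0$ by $r$ changes these entries by bounded factors, and (12) follows from (1).

Let $\eta_1=(2c_0,\gamma_0)$ and choose
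$$Z=\frac{p_\eta}{p_{\eta_1}},\qquad W=\frac{2Z^2}{1+Z^2}=\frac{Z}{\cosh\log Z}.$$
This weight meets the requirements of Step 1. Put $H=\sum_{i\le2}\psi_i\psi_i^T/(2+4\lambda_i)$. Since $Q_0^{-1}-Q_1^{-1}\succeq H$ and $\det Q_1/\det Q_0=\det(I+\Pi_0)\le C$, we get
$$p_0Z\le Ce^{-Y^THY/2}p_\eta.$$
By (12), the right side has total mass $C\det(I+QH)^{-1/2}\le Ce^{-a}$. After normalization it is Gaussian with covariance $(Q^{-1}+H)^{-1}\preceq Q$. Let $\tilde{\mathbb E}$ refer to this law. The factor $e^{-a}$ cancels the growth of $\varrho$, so (4) and (11) yield
$$\mathbb E[WX]\le C\nu_0(1+x_+)^8\sqrt\chi,\qquad \chi:=\tilde{\mathbb E}\cosh^{-2}(\log Z).\tag{13}$$

*Case $x\ge0$.* By (12) and the min-max principle, $Q_1^{-1}Q$ has three eigenvalues at least $\mu=e^x/C$. So there is a three-dimensional subspace on which $y^TQ_1^{-1}y\ge\mu\,y^TQ^{-1}y$. It contains some $y\ne0$ with $Hy=0$, and for this vector
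$$y^T(Q_1^{-1}-Q^{-1})y\ge(\mu-1)\,y^T(Q^{-1}+H)y.$$
Diagonalize the quadratic form in $2\log Z$ under $\tilde{\mathbb E}$. It follows that $2\log Z$ equals $\mu'\zeta^2$ plus an independent variable, where $\zeta\sim\mathcal N(0,1)$ and $\mu'\ge\mu-1$. If $\mu\ge2$, then $\log Z$ falls in any given unit interval with probability at most $C\mu^{-1/2}$. Summing over these intervals gives $\chi\le Ce^{-x/2}$. If $\mu<2$, this bound is trivial.

*Case $x<0$.* Put $\eta'=(c,\gamma_0)$ and $Q'=Q(\eta')$. By (11) and Lemma 3, all the matrices $Q$ at scale $c$ are comparable, and $\log(p_\eta/p_{\eta'})$ has fourth moment at most $C$ under $\tilde{\mathbb E}$. Since $\lambda_2\ge1$ and $e^a>2$,
$$2\log\frac{p_{\eta'}}{p_{\eta_1}}\le-2a+C+2Y^THY+\sum_{i\ge3}\frac{e^a\lambda_i}{1+e^a\lambda_i}(\psi_i^TY)^2.$$
Here $\tilde{\mathbb E}\,Y^THY\le2$. Because $e^a\lambda_3<1$, the last sum has mean at most $C\sum_{i\ge3}e^a\lambda_i\le C\operatorname{Tr}\Pi(\eta')\le C$. Thus $\tilde{\mathbb E}(\log Z+a)_+^4\le C$. Markov's inequality gives $\chi\le Ca^{-4}+4e^{-a}\le Ca^{-4}$.

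Inserting both cases into (13) and (5),
$$\mathcal R(a>2)\le C\nu_0\Big(\int_1^\infty a^{-2}da+\int_0^\infty(1+x)^8e^{-x/4}dx\Big)\le C\nu_0.$$
This proves (3). ∎

### B. Proof of Theorem 2

Let $m=m(\eta_0)$ and $\eta'=(\kappa c_0,\,r_0e^{1/(Am)},\,\rho_0)\in\Omega$, where $\kappa$ is a large constant depending on $A$. Primes denote evaluation at $\eta'$. For large $\kappa$, $P'$ dominates both $P_0$ and $\operatorname{Cov}\theta_0$. Lemmas 2 and 3 give
$$m\le m'\le C_Am,\qquad \nu'\le C_A\nu_0,\qquad \det Q'\le e^{C_Am}\det Q_0.$$
We first show that the true density $p$ of $Y$ satisfies
$$p\le e^{C_Am}p_{\eta'}.\tag{14}$$

Split $\xi=\xi^h+\xi^t$ into the entries with $j<k$ and those with $j\ge k$. Let $\theta^h,\theta^t$ be the corresponding parts of $\theta_0$, and let $P^h,P^t$ be $A/2$ times their covariances. Put $Q^h=I+\Phi P^h\Phi^T$ and $Q^+=Q^h+\Phi P^t\Phi^T$.

We have $Q^+\succeq I+M_0/C_A$. Therefore $\det Q_0/\det Q^+\le e^{C_A\operatorname{Tr}\Pi_0}\le e^{C_Am}$. As $S$ is lower triangular, $\theta^t$ is supported on the lags $j\ge k$, so
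$$\operatorname{Tr}\big((Q^+)^{-1}\Phi P^t\Phi^T\big)\le C_A\sum_{j\ge k}\|\Pi_0^{1/2}R_0^{-1/2}e_j\|^2.$$
By Lemma 2, this is at most $1/2$ for some $k\le C_Am$. For this $k$ we get $\det Q^h\ge\frac12\det Q^+$, and hence $\det Q'/\det Q^h\le e^{C_Am}$.

The density of each $\xi_j$ is at most $C_A$ times that of $\mathcal N(0,A/2)$. Given $\theta^t$, the density of $Y$ is thus at most $C_A^k$ times that of $\mathcal N(\Phi\theta^t,Q^h)$. For large $\kappa$, apply Lemma 6 with $\Lambda=P'-P^h\succeq P'/2$. This gives
$$p/p_{\eta'}\le e^{C_Am}\,\mathbb E\exp\big(C\kappa^{-1}\|\Gamma S\xi^t\|^2\big),\qquad \Gamma=\operatorname{diag}(e^{-j/(Am)}).$$
The vector $\xi^t$ is sub-Gaussian: $\mathbb Ee^{y^T\xi^t}\le e^{C_A\|y\|^2}$. For a matrix $F$ of sufficiently small norm and an independent $\zeta\sim\mathcal N(0,I)$,
$$\mathbb Ee^{\|F\xi^t\|^2/2}=\mathbb Ee^{\zeta^TF\xi^t}\le\mathbb Ee^{C_A\|F^T\zeta\|^2}\le e^{2C_A\|F\|_F^2}.$$
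Since $\|\Gamma S\|\le A$ and $\|\Gamma S\|_F^2\le C_Am$, (14) follows for large $\kappa$.

Now use $\eta'$ as the base point in the proof of Theorem 1. If $m'$ is below a sufficiently large constant depending on $A$, then (3) and (14) give $\mathbb E\Delta(\hat\eta)^2\le C_A\nu'$ under the true law.

Otherwise choose $t\le C_A$ so that the decay in (10) cancels the factor in (14). On $\mathcal C_t$, Lemma 3 and sub-Gaussianity give $\mathbb E\|\nabla\ell\|^8\le C_A\nu'^4$. Lemma 5 bounds $\sup_{\mathcal C_t}|\Delta|$, and again $\mathbb E\Delta(\hat\eta)^2\le C_A\nu'$.

Finally, $\ell(\eta')$ has mean square error at most $\nu'\le C_A\nu_0$, because $\operatorname{Cov}\theta_0\preceq P'$. Every linear estimator of $g^T\theta_0$ has mean square error at least $\nu_0/C_A$, because $\operatorname{Cov}\theta_0\succeq P_0/C_A$. ∎

### C. Proof of Corollary 1

Under $p_0$, Theorem 1 gives $\mathbb E\|\hat\theta^{\rm EB}\|^2\le C\operatorname{Tr}P_0\le Cc_0$. By Lemma 6, the density of $Y$ for fixed $\theta_0$ is at most
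$$(\det Q_0)^{1/2}e^{\theta_0^TP_0^{-1}\theta_0/2}p_0.$$
Now use $\log\det Q_0\le Cc_0\|u\|^2$, which follows from (7), and $\|\theta_0\|^2\le Cc_0\,\theta_0^TP_0^{-1}\theta_0$. ∎

### D. Proof of Theorem 3

Let $Y_1$ be the projection of $Y$ on the range of $\Phi$, and put $\hat V(\eta)=Y_1-\Phi\hat\theta^{\rm R}(\eta)=Q^{-1}Y_1$. Let $\psi$ be a unit left singular vector of $\Phi$ for its $n$th singular value. Since $\psi^T\Phi(\hat\theta^{\rm R}-\theta_0)=\psi^TV-\psi^T\hat V$,
$$\lambda_n(\Phi^T\Phi)^{1/2}\,\|\hat\theta^{\rm R}(\eta)-\theta_0\|\ge|\psi^TV|-\|\hat V(\eta)\|.\tag{15}$$

Up to a term independent of $\eta$, $\mathcal F_{\rm Sy}=\|\hat V\|^2+2\operatorname{Tr}\Pi$. As $c\to\infty$ this equals $2n-2\operatorname{Tr}B^{-1}+O(c^{-2})$. The minimum is therefore attained and is less than $2n$. At the minimizer,
$$\|\hat V\|^2\le2\operatorname{Tr}(I-\Pi)\le2n.$$
The first assertion follows from (15).

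For the second, $\|Y_1\|\le(1+\|B\|)\sqrt{2n}$ at the minimizer, so $\|B\|\to\infty$ in probability. For fixed $n$, the condition number of $P$ is bounded. Hence $\lambda_{n-1}(B)\to\infty$ in probability and $\operatorname{Tr}(I-\Pi)\le1+o_p(1)$. Apply (15) and Fatou's lemma. ∎

### E. Proof of Theorem 4

In parts 1 and 2, $\lambda_n(\Phi^T\Phi)=\varepsilon$ and $\mathcal F_{\rm EB}\ge\|\hat V\|^2$. With $\psi$ as in (15), consider the event
$$\mathcal E_t=\{\psi^TV\in[t+1,t+2],\ \|V-\psi\psi^TV\|\le1,\ \|\theta_0\|\le1\}.$$
If $\min\mathcal F_{\rm EB}\le t^2$ on $\mathcal E_t$, then (15) gives $\|\hat\theta^{\rm EB}-\theta_0\|^2\ge1/\varepsilon$ there. Constants $C_n$ may depend on $n$.

*Part 1.* Put $l=\log(1/\varepsilon)$. At $c=l/\varepsilon$ we have $M\succeq lI/C_n$ and $\log\det Q\le l+n\log l+C_n$. So if $\|Y\|^2\le4l$, then $\min\mathcal F_{\rm EB}\le t^2:=l+n\log l+C_n$. For small $\varepsilon$, the event $\mathcal E_t$ implies $\|Y\|^2\le4l$. Its probability is $\varepsilon^{1/2+o(1)}$.

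*Part 2.* Take $c=t^2/\varepsilon$ and $\alpha=1-\varepsilon$, and let $K=I-\mathbf 1\mathbf 1^T/n$. Since $-\max(i,j)=\min(i,j)-i-j$,
$$M\to t^2\big(\mathbf 1\mathbf 1^T+K[\min(i,j)]_{i,j}K\big)\succ0.$$
For small $\varepsilon$, we thus have $\min\mathcal F_{\rm EB}\le C_n+2n\log t$ on $\mathcal E_t$. This is at most $t^2$ for a large fixed $t$, and the probability of $\mathcal E_t$ is positive and independent of $\varepsilon$.

*Part 3.* By (1), $M_0$ is comparable to $\operatorname{diag}((r_0/2)^{2(j-k)})$. Hence $m(\eta_i)=k+O(1)$, and $M_0$ has an eigenvalue in $[1/C,C]$, with unit eigenvector $\psi$. The bound $\psi^TM_0\psi\le C$ puts half of the squared norm of $\psi$ on the lags $j\ge k-C$. Therefore $\|\Phi^{-1}\psi\|^2\ge4^k/C$. Also,
$$\operatorname{Tr}\Sigma(\eta_i)\le C\sum_j\min(4^j,c_0r_0^{2j})\le C4^k.$$

By (2), $\mathrm{Bh}(\eta_1)\le Ck^{-1}\operatorname{Tr}\Pi_0\le C$. The two posterior means differ by
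$$d=k^{-1/2}\Phi^{-1}M_0Q_1^{-1}Q_0^{-1}Y.$$
The law proportional to $\sqrt{p_0p_1}$ has covariance at least $I$. Under it, $(\tilde{\mathbb E}\|d\|)^2\ge\frac13\tilde{\mathbb E}\|d\|^2\ge4^k/(Ck)$. By pointwise minimization and Cauchy–Schwarz, the two excess risks of any estimator sum to at least
$$\int\|d\|^2\frac{p_0p_1}{p_0+p_1}\ge\frac12\Big(\int\|d\|\sqrt{p_0p_1}\Big)^2\ge\frac{4^k}{Ck}.$$
Comparing with $\operatorname{Tr}\Sigma(\eta_i)\le C4^k$ completes the proof. ∎

## APPENDIX B

Lemmas 1–4 express one structural fact. For every input, the data are nearly insensitive to lags beyond $Cm$, and they determine the first $m/C$ lags with exponential accuracy. Counting zeros to control singular values is familiar from the theory of widths of analytic functions [19]. The use of root likelihood ratios with an embedding inequality in Appendix A follows Ibragimov and Has'minskii [20].

### A. The Lags Seen by the Data

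Identify $f\in\mathbb R^n$ with the polynomial $\sum_jf_jz^j$, so that $\Phi f=f(T)u$. Put $\|f\|_r=\|D_r^{-1}f\|$. Fix $\tau<\tau_1<\tau_2<1/r_+$, and let $\beta=\tau_2r_+<1$.

We use von Neumann's inequality [21]: $\|F(T)\|\le\max_{|z|\le\tau}|F(z)|$ for every $F$ analytic near $\{|z|\le\tau\}$.

**Lemma 1.** *Let $c>0$ and $k\ge1$. Suppose that some $f\in\mathbb R^n$ satisfies $\|f\|_{r_+}\le1$, $\sqrt c\|\Phi f\|\le1$ and $\|f\|\ge e^{-k}$. Then, at scale $c$, for every shape and every lag $j$,*
$$\|\Pi^{1/2}R^{-1/2}e_j\|\le C\min(1,e^{Ck}\beta^j).\tag{16}$$

*Proof.* By Cauchy–Schwarz, $|f|\le C$ on $|z|\le\tau_2$. By Parseval's identity, $|f(z_0)|\ge e^{-k}$ for some $|z_0|=1$. Let $q$ be the real monic polynomial formed from the zeros of $f$ in $|z|\le\tau_1$. For each such zero, the Blaschke factor of the disc $|z|<\tau_2$ has modulus at most $1-1/C$ at $z_0$. Hence $\deg q\le Ck$.

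The maximum principle gives $|f/q|\le e^{Ck}$ on $|z|\le\tau_2$. Also $|(f/q)(z_0)|\ge e^{-Ck}$, and $f/q$ has no zeros in $|z|\le\tau_1$. Harnack's inequality for $Ck-\log|f/q|$ yields $|f/q|\ge e^{-Ck}$ on $|z|\le\tau$. Von Neumann's inequality for $q/f$ then gives
$$\sqrt c\,\|q(T)u\|\le e^{Ck}.$$

Write $z^j=qh+b$ with $\deg b<\deg q$. For $|z|\le\tau$,
$$h(z)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=\tau_2}\frac{\zeta^j}{q(\zeta)(\zeta-z)}\,d\zeta.$$
So $|h|\le e^{Ck}\tau_2^j$ there, and the same bound holds for $b=z^j-qh$. Since $\deg b\le Ck$, we obtain
$$\|b\|_r+\sqrt c\,\|\Phi(z^j-b)\|\le e^{Ck}\tau_2^j.$$
Now use $x^T\Pi x=\min_y\{\|y\|^2+\|\Phi L(x-y)\|^2\}$ with $x=R^{-1/2}e_j$, for which $Lx=\sqrt c\,r^jz^j$. The choice $Ly=\sqrt c\,r^jb$ gives the bound $Ce^{Ck}\beta^j$ in (16). The bound $C$ follows from $\Pi\preceq I$. ∎

**Lemma 2.** *Let $\eta=(c,\gamma)$ and $(c',\gamma')$ be feasible, with $c,c'>0$. Put $k=1+m(c',\gamma')+\log_+(c/c')$. Then (16) holds at $\eta$, and*
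$$m(\eta)+\operatorname{Tr}\Pi^{1/2}+\|\Pi^{1/2}R^{-1/2}J\|\le Ck.\tag{17}$$

*Proof.* Let $m'=m(c',\gamma')$. If $m'=n$, then $j<k$ and (16) is trivial. Otherwise, a dimension count gives $f\ne0$ of degree at most $m'$ with $\|\Phi f\|^2\le f^TP(c',\gamma')^{-1}f$. By (1), $\sqrt{c'}\|\Phi f\|\le C\|f\|_{r_-}$. Moreover, $\|f\|_{r_+}\le\|f\|_{r_-}\le r_-^{-m'}\|f\|$.

After normalizing $f$, Lemma 1 applies at scale $c'$ with $C(1+m')$ in place of $k$. The inequality $\Pi(c,\gamma)\preceq\max(1,c/c')\Pi(c',\gamma)$ now proves (16).

Summing (16) over $j$ bounds the nuclear norm of $\Pi^{1/2}R^{-1/2}$ by $Ck$. This bounds $\operatorname{Tr}\Pi^{1/2}$, and hence $\operatorname{Tr}\Pi$ and $m(\eta)$. For the last term in (17), split $J$ at a lag $C'k$, with $C'$ large. The first part has norm at most $C'k$, and the second is bounded by summing (16) with weights $j$. ∎

### B. Derivatives with Respect to the Hyper-parameters

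**Lemma 3.** *Let $\partial$ be the derivative in $\log c$ or $\rho$, with $w=1$, or in $\log r$, with $w=1+m(\eta)$. Put $\Xi=Q^{-1/2}(\partial Q)Q^{-1/2}$ and $\tilde Y=Q^{-1/2}Y$, and let $\|\cdot\|_*$ be the nuclear norm. Then*
$$\partial\log p_\eta=\tfrac12(\tilde Y^T\Xi\tilde Y-\operatorname{Tr}\Xi),\qquad \|\Xi\|\le Cw,\qquad \|\Xi\|_*\le Cw(1+m(\eta)).$$
*Moreover, $|\partial\nu|\le Cw\nu$, and $\partial\ell=d^T\tilde Y$ for a deterministic vector $d$ with $\|d\|\le Cw\sqrt\nu$.*

*Proof.* Put $E=L^{-1}(\partial P)L^{-T}$. For $\log c$ and $\rho$, (1) gives $\|E\|\le C$. For $\log r$,
$$E=2R^{-1/2}JR^{1/2}+R^{-1/2}(RJ-JR+\partial R)R^{-1/2}.$$
By (1) and (17), in all cases
$$\|\Pi^{1/2}E\|\le Cw.\tag{18}$$

Let $U=Q^{-1/2}\Phi L$, so that $U^TU=\Pi$ and $\Xi=UEU^T$. The bounds on $\Xi$ follow from (17) and (18), and the formula for $\partial\log p_\eta$ follows by differentiation.

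Let $y=(I+B)^{-1}L^Tg$, so that $\|y\|^2\le\nu$. Differentiation gives
$$\partial\ell=(UEy)^T\tilde Y,\qquad \partial\nu=y^TEy.$$
The bound on $\partial\ell$ follows from (18).

To bound $\partial\nu$, append to $\Phi$ the two rows with entries $\nu^{-1/2}\cos(j\omega+\varphi)$ and $\nu^{-1/2}\sin(j\omega+\varphi)$. The new matrix satisfies Assumption 1, with the direct sum of $T$ and a rotation. It has at most $m(\eta)+2$ excited directions, so its matrix $\Pi'$ also satisfies (18). By the Sherman–Morrison formula,
$$\Pi'\succeq I-(I+B+\nu^{-1}L^Tgg^TL)^{-1}=\Pi+\frac{yy^T}{2\nu}.$$
Hence $\|Ey\|\le\sqrt{2\nu}\,\|E\Pi'^{1/2}\|\le Cw\sqrt\nu$, and $|\partial\nu|\le Cw\nu$. ∎

### C. Separation of the Marginal Likelihoods

**Lemma 4.** *If $m=m(\eta_0)$ exceeds a sufficiently large constant, then for every feasible $\eta$ with $c>0$,*
$$\mathrm{Bh}(\eta)\ge\frac mC\min(\delta,\delta^2)-1,\qquad \delta=s+a_++\min(a_-,m).$$

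*Proof.* We first reconstruct the leading lags. For a small constant $\epsilon\in(0,1)$, the hypothesis of Lemma 1 must fail with $c=c_0$ and $k=\epsilon m$. Otherwise, summing (16) would give $m\le C\epsilon m<m$. By homogeneity,
$$\|f\|^2\le e^{-2\epsilon m}\big(\|f\|_{r_+}^2+c_0\|\Phi f\|^2\big)\qquad\text{for all }f.$$
With $\bar P=c_0D_{r_+}^2$, this says that
$$\bar\Sigma:=(\bar P^{-1}+\Phi^T\Phi)^{-1}\preceq c_0e^{-2\epsilon m}I.$$

Put $\bar\theta=\bar\Sigma\Phi^TY$. Its error covariance under the prior covariance $\bar P$ is $\bar\Sigma$. Since $P(\eta)\preceq Ce^a\bar P$, its error covariance under $P(\eta)$ is at most $Cc_0e^{a_+-2\epsilon m}I$.

Now let $k=\lfloor\epsilon'm\rfloor$, with a constant $\epsilon'\le1$ so small that $r_-^{2k}\ge e^{-\epsilon m/2}$. The leading $k\times k$ block of $P(\eta)$ satisfies
$$P_k(\eta)\succeq c_0e^{a-\epsilon m/2}I/C.$$
Let $K(\eta)$ be the covariance of the first $k$ entries of $\bar\theta$ under $p_\eta$. Passing to a statistic cannot increase the Bhattacharyya distance, so it suffices to compare $K(\eta)$ and $K(\eta_0)$.

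If $a\ge-\epsilon m$, the bounds above give
$$(1-Ce^{-\epsilon m/4})P_k(\eta)\preceq K(\eta)\preceq(1+Ce^{-\epsilon m/4})P_k(\eta).\tag{19}$$
If $a<-\epsilon m$, they give $K(\eta)\preceq Cc_0e^{-\epsilon m}I\preceq Ce^{-\epsilon m/2}K(\eta_0)$. In this case (2) yields $\mathrm{Bh}\ge m^2/C$, which suffices because $\delta\le Cm$.

Assume therefore that $a\ge-\epsilon m$, so that $\delta=s+|a|$. By (2) and (19), replacing $K$ by $P_k$ changes the distance by at most $Cke^{-\epsilon m/4}\le1$. After a congruence, the two $k\times k$ covariances become $R_0$ and $\Lambda R\Lambda$, where
$$\Lambda=\operatorname{diag}(e^{x_j/2}),\qquad x_j=a+2j\log(r/r_0).$$
The number $\bar x=\max_{j<k}|x_j|$ is comparable to $|a|+|v_2|$. Since $x_j$ is affine in $j$, at least $k/4$ of the $x_j$ have the same sign and modulus at least $\bar x/2$.

If $\bar x$ exceeds a large constant, restrict to these coordinates. By (1) and the min-max principle, at least $k/4$ generalized eigenvalues satisfy $|\log\mu_i|\ge\bar x/4\ge\delta/C$. The distance is then at least $k\delta/C$.

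Otherwise all generalized eigenvalues lie in $[1/C,C]$, and the distance is at least $\|\Lambda R\Lambda-R_0\|_F^2/C$. The diagonal contributes at least $k\bar x^2/C$. For DC, each entry of the first subdiagonal has modulus at least $|\rho-\rho_0|-C\bar x$. Together these give $k\delta^2/C$. ∎

### D. Two Standard Inequalities

**Lemma 5** (Morrey's inequality, [22, Section 5.6.2]). *Let $\mathcal C$ be a box of dimension at most three, with sides between $t/C$ and $Ct$. For Lipschitz $F$ and $q\in\{4,8\}$,*
$$\sup_{\mathcal C}F-\inf_{\mathcal C}F\le Ct\Big(\frac1{|\mathcal C|}\int_{\mathcal C}\|\nabla F\|^q\Big)^{1/q}.$$
*In particular, if $t=1$ and $F>0$, applying this to $F^{1/4}$ gives*
$$\sup_{\mathcal C}F\le C\int_{\mathcal C}F\,(1+\|\nabla\log F\|)^4.$$

**Lemma 6.** *Let $K,\Lambda\succ0$ and $\theta\in\mathbb R^n$. The ratio of the density of $\mathcal N(\Phi\theta,K)$ to that of $\mathcal N(0,K+\Phi\Lambda\Phi^T)$ is everywhere at most*
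$$\Big(\frac{\det(K+\Phi\Lambda\Phi^T)}{\det K}\Big)^{1/2}e^{\theta^T\Lambda^{-1}\theta/2}.$$

*Proof.* Take the prior $\mathcal N(0,\Lambda)$. By Bayes' formula, the ratio equals the posterior density at $\theta$ divided by the prior density at $\theta$. Bound the Gaussian posterior density by its maximum. ∎

## REFERENCES

[1] Y. Ju, T. Chen, B. Mu and L. Ljung, "Supplementary material for CDC submission No. 1461," arXiv:2003.13435, 2020.

[2] G. Pillonetto, F. Dinuzzo, T. Chen, G. De Nicolao and L. Ljung, "Kernel methods in system identification, machine learning and function estimation: A survey," *Automatica*, vol. 50, 2014.

[3] G. Pillonetto and G. De Nicolao, "A new kernel-based approach for linear system identification," *Automatica*, vol. 46, 2010.

[4] T. Chen, H. Ohlsson and L. Ljung, "On the estimation of transfer functions, regularizations and Gaussian processes—Revisited," *Automatica*, vol. 48, 2012.

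[5] G. Pillonetto and A. Chiuso, "Tuning complexity in regularized kernel-based regression and linear system identification: The robustness of the marginal likelihood estimator," *Automatica*, vol. 58, 2015.

[6] B. Mu, T. Chen and L. Ljung, "On asymptotic properties of hyperparameter estimators for kernel-based regularization methods," *Automatica*, vol. 94, 2018.

[7] Y. Ju, B. Mu, L. Ljung and T. Chen, "Asymptotic theory for regularized system identification Part I: Empirical Bayes hyper-parameter estimator," arXiv:2209.12231, 2022.

[8] Y. Ju, B. Wahlberg and H. Hjalmarsson, "Excess mean squared error of empirical Bayes estimators," arXiv:2503.11863, 2025.

[9] Y. Ju, Y. Wang, J. He, B. Wahlberg and H. Hjalmarsson, "Bayes estimators with performance comparable to empirical Bayes estimators and improved local robustness," arXiv:2609.06696, 2026.

[10] M. Yin and R. S. Smith, "Error bounds for kernel-based linear system identification with unknown hyperparameters," arXiv:2303.09842, 2023.

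[11] B. Efron and C. Morris, "Stein's estimation rule and its competitors—An empirical Bayes approach," *J. Amer. Statist. Assoc.*, vol. 68, 1973.

[12] K. Das, J. Jiang and J. N. K. Rao, "Mean squared error of empirical predictor," *Ann. Statist.*, vol. 32, 2004.

[13] H. Putter and G. A. Young, "On the effect of covariance function estimation on the accuracy of kriging predictors," *Bernoulli*, vol. 7, 2001.

[14] B. T. Knapik, B. T. Szabó, A. W. van der Vaart and J. H. van Zanten, "Bayes procedures for adaptive inference in inverse problems for the white noise model," arXiv:1209.3628, 2012.

[15] Y. Golubev, "On universal oracle inequalities related to high-dimensional linear models," *Ann. Statist.*, vol. 38, 2010.

[16] F. Lucka, K. Proksch, C. Brune, N. Bissantz, M. Burger, H. Dette and F. Wübbeling, "Risk estimators for choosing regularization parameters in ill-posed problems – Properties and limitations," arXiv:1701.04970, 2017.

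[17] H. Li and F. Werner, "Empirical risk minimization as parameter choice rule for general linear regularization methods," arXiv:1703.07809, 2017.

[18] M. Zorzi and A. Chiuso, "The harmonic analysis of kernel functions," arXiv:1703.05216, 2017.

[19] S. D. Fisher and C. A. Micchelli, "The $n$-width of sets of analytic functions," *Duke Math. J.*, vol. 47, 1980.

[20] I. A. Ibragimov and R. Z. Has'minskii, *Statistical Estimation: Asymptotic Theory*, Springer, 1981.

[21] J. von Neumann, "Eine Spektraltheorie für allgemeine Operatoren eines unitären Raumes," *Math. Nachr.*, vol. 4, 1951.

[22] L. C. Evans, *Partial Differential Equations*, 2nd ed., American Mathematical Society, 2010.
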